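\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\Br}{\mathrm{Br}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MB}{\texttt{ModelBandit}}
\newcommand{\GB}{\texttt{GuardedBandit}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{eg}{Example}

\title{Minimax Regret of Compliance-Aware Bandits\\ for Every Compliance Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits in which the learner recommends one of $k$ treatments and then sees which treatment was taken. The hierarchical algorithm of Della Penna, Reid and Balduzzi uses this information, but its $O(\sqrt{Tk\log k})$ guarantee is the one obtained by ignoring it. We determine what the information is worth. To every convex model of compliance behavior we attach a dimension $d\le k$. For long horizons the minimax regret lies between $\Omega(\sqrt{dT})$ and $O(\sqrt{dT}\log(ek/d))$, under arbitrary confounding, for both i.i.d.\ and adversarial patients. We then give a hybrid algorithm that does not need the model to be true. For any $\sqrt{2T}\le B\le\sqrt{kT}$, its regret is always $O(B)$ against the \texttt{Actual} and \texttt{Comply} learners and $O(kT/B)$ against every arm. When the model holds, its regret against every arm is also $O(B+dT\log^2(ek/d)/B)$. A lower bound shows that this price for robustness is optimal up to a constant.
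\end{abstract}

\section{Introduction}

Patients who depart from medical advice usually do so in limited ways. Our running example is an app that recommends one of $k$ doses. Each patient tolerates a window of at most $r$ consecutive doses and takes the tolerated dose closest to the recommendation. The app sees the dose taken and the outcome, but not the window. Frail patients may have both low windows and poor outcomes, so crediting outcomes to the dose taken gives biased estimates.

Della Penna, Reid and Balduzzi \cite{drb} introduced bandits with this kind of feedback. They considered three protocols. \texttt{Chosen} credits the recommended arm, \texttt{Actual} credits the arm taken, and \texttt{Comply} credits an arm when the two agree. The last two can have linear regret. Their Theorem~1 states that a hierarchy of \texttt{EXP3} learners has regret $O(\sqrt T)$ against its \texttt{Actual} and \texttt{Comply} learners and $O(\sqrt{Tk\log k})$ against each arm. Thus compliance information can be used without harm, but the theorem does not show that it reduces regret against the best arm.

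This paper strengthens the theorem so that it does, by a nearly optimal amount in every compliance model. In the dosing example the regret drops to $O(\sqrt{rT\log(ek/r)})$, while a learner that ignores compliance suffers $\Omega(\sqrt{kT})$.

\paragraph{Outline.}
Section~\ref{sec:models} defines compliance models and their dimension $d$, and evaluates $d$ for a large family. Section~\ref{sec:alg} presents two algorithms. \MB{} trusts the model and has regret $O(\sqrt{dT}\log(ek/d))$. \GB{} places it in a hierarchy with other learners and remains safe if the model is false; this is the main result, Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves the lower bounds. Two potential-function calculations are in the appendix.

\paragraph{Comparison with other bandit settings.}
Later work on noncompliance treats other notions of regret \cite{kallus}, Thompson sampling \cite{stirn}, and the choice of objective \cite{brace}. To our knowledge, it does not improve on $\sqrt{kT}$ regret against the best recommendation under arbitrary confounding.

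The closest results concern causal bandits and mediator feedback \cite{bilodeau,liu,eldowa}. They beat $\sqrt{kT}$ when the reward is independent of the arm given the mediator (here, the treatment taken) and the mediator's law under each arm is known, at least approximately. Liu, Attias and Roy \cite{liu} show that in their model some such knowledge is necessary. They also show, for i.i.d.\ data and up to $\log T$ factors, that the best possible product of the regrets inside and outside their model is $kT$. We need neither the independence, nor the mediator's law, nor i.i.d.\ data. We use instead a restriction on which behaviors may occur, and our trade-off has no $\log T$ factors.

For general adversarial decision problems, Foster et al.\ \cite{dec} bound regret by a convexified decision-estimation coefficient. Their lower bound uses a localized coefficient and a tail condition on the algorithm. Our two bounds involve one number, which does not depend on $T$. Its definition resembles the allocation problems in \cite{graves,wagenmaker}.

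Hierarchies of bandits have also been studied further. Agarwal et al.\ \cite{corral} explained that naive stacking can starve the lower level of data, and compensated with negative regret at the top. Our top level uses the bonus form of this idea \cite{hedged,marinov}, together with unequal regret budgets as in \cite{pareto}. Parts (a) and (b) of Theorem~\ref{thm:main} come from these known ideas. The new content is the dimension, the bounds that depend on it, and the lower bounds.

\section{Models of Compliance}\label{sec:models}

\subsection{Formal setting}

Let $k\ge2$. We use losses in place of rewards. Write $\cP(X)$ for the distributions on a finite set $X$, $\one_A$ for the indicator vector of $A\subseteq[k]$, and $n(A)=\sum_{c\in A}n_c$. All constants hidden in our $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\begin{defn}[the game]
A \emph{patient} is a behavior $\nu:[k]\to[k]$ together with treatment losses $y\in[0,1]^k$. On round $t$, given the past, each of $M\ge1$ \emph{advisers} announces a distribution $\xi_{t,i}\in\cP([k])$, and the environment chooses the law of the patient $(\nu_t,y_t)$. The learner recommends an arm $c_t$, conditionally independently of the patient. It observes $a_t=\nu_t(c_t)$ and $\ell_t(c_t)$, where $\ell_t(c)=y_t(\nu_t(c))$. The regrets against arm $j$ and adviser $i$ are
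\[
\E\sum_{t=1}^T\big(\ell_t(c_t)-\ell_t(j)\big)
\quad\text{and}\quad
\E\sum_{t=1}^T\big(\ell_t(c_t)-\ip{\xi_{t,i}}{\ell_t}\big).
\]
\end{defn}

The case of \cite{drb} has i.i.d.\ patients and two advisers, the \texttt{Actual} and \texttt{Comply} learners trained on the observed data. As there, we compare with the advice given during the run.

\begin{defn}[compliance model]
A \emph{model} is a nonempty compact convex set $\cW$ of distributions over behaviors. An environment \emph{obeys} $\cW$ if the conditional law of $\nu_t$ lies in $\cW$ on every round. The dependence of $y_t$ on $\nu_t$ is unrestricted.
\end{defn}

Let $\cN$ be the set of behaviors that have positive probability under some $w\in\cW$. The basic case $\cW=\cP(\cN)$ lists the possible behaviors and says nothing about their frequencies. We assume that some $\nu\in\cN$ is nonconstant, since otherwise recommendations have no effect.

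Put $m_w(c,a)=w\{\nu:\nu(c)=a\}$. Call $(c,a)$ \emph{possible} if $\nu(c)=a$ for some $\nu\in\cN$. Define the subspaces
\[
V_a=\mathrm{span}\{\one_{\nu^{-1}(a)}:\nu\in\cN\},\qquad V=V_1+\dots+V_k\subseteq\mathbb R^k.
\]
The $V_a$ are the column spaces of the binary response matrices of Heckman and Pinto \cite{hp}. A patient with $\nu\in\cN$ has loss vector
\begin{equation}\label{eq:loss}
\ell=\sum_a y(a)\one_{\nu^{-1}(a)}\in V.
\end{equation}
In particular $\one\in V$.

\subsection{Valid protocols}

A \emph{table} is a real function $g(c,a)$ that vanishes on impossible pairs. A \emph{protocol} is a list of tables $h=(h_1,\dots,h_k)$. When $c$ is drawn from a positive distribution $q$ and treatment $a$ is taken, the protocol charges arm $j$ the amount
\[
\hat\ell_j=h_j(c,a)\,\ell(c)/q_c.
\]

\begin{defn}[validity]
A table $g$ \emph{compares $j$ with $i$} if
\[
\sum_c g(c,a)f(c)=f(j)-f(i)\qquad\text{for all $a$ and all $f\in V_a$.}
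\]
A protocol is \emph{valid} if $h_j-h_i$ compares $j$ with $i$ for all $i,j$.
\end{defn}

By \eqref{eq:loss}, a valid protocol has $\E_{c\sim q}[\hat\ell_j-\hat\ell_i]=\ell(j)-\ell(i)$ for each individual patient with $\nu\in\cN$. Confounding therefore causes no bias. \texttt{Chosen}, for which $h_j(c,a)=\one[c=j]$ on possible pairs, is always valid.

For an \emph{allocation} $n\in(0,\infty)^k$ and $w\in\cW$, define
\[
Q(g,n,w)=\sum_{c,a}\frac{m_w(c,a)\,g(c,a)^2}{n_c},\qquad
\sigma_{ij}(n,w)=\min_{g\text{ compares $j$ with $i$}}Q(g,n,w).
\]
The minimum exists because $Q$ is a nonnegative quadratic on an affine space. The function $\sigma_{ij}$ is nonincreasing and homogeneous of degree $-1$ in $n$. Using \texttt{Chosen} gives
\begin{equation}\label{eq:chosen}
\sigma_{ij}(n,w)\le 1/n_i+1/n_j.
\end{equation}

\subsection{The compliance dimension}

Think of $\mu_c-1$ as the gap of arm $c$, in units of a target accuracy. Bad arms are expensive to sample, but they need only be compared crudely.

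\begin{defn}[compliance dimension]
Let
\begin{align*}
\cost(w,\mu)&=\inf\big\{\ip n\mu:\ \sigma_{ij}(n,w)\le(\mu_i+\mu_j)^2\text{ for all }i,j\big\},\\
d&=\sup\big\{\cost(w,\mu):\ w\in\cW,\ \mu\in V,\ \textstyle\min_c\mu_c=1\big\}.
\end{align*}
\end{defn}

The dimension can be bounded by counting ranks. Writing $V_a|_A$ for the restriction of $V_a$ to the coordinates in $A$, set
\[
D(\nu)=\sum_a\dim V_a|_{\nu^{-1}(a)},\qquad D=\max_{w\in\cW}\E_{\nu\sim w}D(\nu).
\]
Call $\cW$ a \emph{block model} if each $V_a$ is spanned by indicators of disjoint nonempty sets, the \emph{blocks of $a$}. Each $\nu\in\cN$ then cuts $[k]$ into $D(\nu)$ blocks. This covers the unordered monotonicity condition of \cite{hp}, under which the sets $\nu^{-1}(a)$, $\nu\in\cN$, are nested for each $a$.

\begin{prop}\label{prop:rank}
Every model has $0<d\le D\le k$. Every block model of the form $\cP(\cN)$ has $d\ge D/4$.
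\end{prop}

\begin{proof}
Clearly $D\le k$. Given $n$, let $P_a$ be the matrix of the orthogonal projection onto $V_a$ for the inner product $\sum_c n_cf(c)f'(c)$. The \emph{projection protocol} $h_j(c,a)=P_a(j,c)$ satisfies
\begin{equation}\label{eq:repro}
\sum_c h_j(c,a)f(c)=f(j)\qquad\text{for all $a$ and all $f\in V_a$,}
\end{equation}
so it is valid. Since $\sum_j n_jP_a(j,c)^2=n_cP_a(c,c)$,
\begin{equation}\label{eq:trace}
\sum_j n_jQ(h_j,n,w)=\E_{\nu\sim w}\sum_a\ \sum_{c\in\nu^{-1}(a)}P_a(c,c)\le D.
\end{equation}
Indeed, the innermost sum is the trace of a compression of $P_a$. That compression has eigenvalues in $[0,1]$ and range inside $V_a|_{\nu^{-1}(a)}$.

Fix $w$ and $\mu$. Let $v_j(n)$ be the least value of $Q(h_j,n,w)$ subject to \eqref{eq:repro}. It is convex in $n$, because $Q$ is jointly convex in the table and $n$. Given $\pi\in\cP([k])$ and $\epsilon\in(0,1)$, apply \eqref{eq:trace} to $n_j=((1-\epsilon)\pi_j+\epsilon/k)/\mu_j$. This allocation has $\ip n\mu=1$ and $\sum_j\pi_jv_j(n)/\mu_j\le D/(1-\epsilon)$. Sion's minimax theorem now gives
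\[
\inf_{\ip n\mu=1}\ \max_j\ v_j(n)/\mu_j\le D.
\]
After rescaling, for any $D'>D$ there is an $n$ with $\ip n\mu=D'$ and $v_j(n)\le\mu_j\le\mu_j^2$ for all $j$. As $\sqrt Q$ is a seminorm, $\sqrt{\sigma_{ij}}\le\sqrt{v_i}+\sqrt{v_j}\le\mu_i+\mu_j$. Hence $d\le D$.

For the lower bounds, suppose that $\emptyset\ne A\ne[k]$, that $\one_A\in V_a$, and that $m_w(c,a)\ge\theta$ for $c\in A$. A table comparing $j\in A$ with $i\notin A$ has $\sum_{c\in A}g(c,a)=1$. By Cauchy--Schwarz, $\sigma_{ij}\ge\theta/n(A)$. So every allocation feasible for $\cost(w,\one)$ has
\begin{equation}\label{eq:block}
n(A)\ge\theta/4.
\end{equation}
Taking $A=\nu^{-1}(a)$ for a nonconstant $\nu$ gives $d>0$. In a block model $\cP(\cN)$, let $w$ be a point mass at a behavior with $D(\nu)=D\ge2$, and sum \eqref{eq:block} over its blocks with $\theta=1$.
\end{proof}

\begin{eg}[dose windows]\label{eg:dose}
Let $2\le r\le k-2$. Let $\cN$ consist of the maps that send $c$ to the nearest point of an interval of at most $r$ doses, and let $\cW=\cP(\cN)$. This is a block model: the blocks of $a$ are the nonempty sets among $\{c<a\}$, $\{a\}$ and $\{c>a\}$. Thus $D=r+2$ and $d=\Theta(r)$, however large $k$ is.
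\end{eg}

\begin{eg}[no defiers]\label{eg:nodef}
Each patient either complies ($\nu$ is the identity) or takes some fixed treatment whatever the advice. The probability of a complier is at most $\tau\in(0,1]$. The blocks of $a$ are $\{a\}$ and its complement. Proposition~\ref{prop:rank} and \eqref{eq:block} give $k\tau/4\le d\le D\le k\tau+2$.
\end{eg}

\section{Algorithms}\label{sec:alg}

\subsection{A bandit that trusts the model}

\MB{} has a general version, and a simpler version for block models. Their constants are
\[
\begin{array}{lll}
\text{general:}&\beta=1/(2+\ln(k/d)),&S=220\,d^{1-\beta}/\beta,\\[2pt]
\text{block:}&\beta=1/(2+\ln(k/D)),&S=D^{1-\beta}.
\end{array}
\]
In both versions $\beta\le1/2$. Put $K=Sk^\beta/\beta$, so that
\[
K=O\big(d\log^2(ek/d)\big)\ \text{(general)},\qquad K=O\big(D\log(ek/D)\big)\ \text{(block)}.
\]

The general version chooses its sampling distribution and its protocol together on each round, as in exploration by optimisation \cite{exo}. The key step is to bound the value of this choice in terms of $d$. We do so by mixing near-optimal allocations over all scales of gaps.

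\begin{lem}\label{lem:round}
For every positive $p\in\cP([k])$ and every $\eta>0$, there are a positive $q\in\cP([k])$ and a valid protocol $h$ such that
\begin{equation}\label{eq:round}
\ip{q-p}{\bar\ell}+\eta\sum_j p_j^{1+\beta}Q(h_j,q,w)\le\eta S
\end{equation}
for every patient law with behavior distribution $w\in\cW$ and mean loss vector $\bar\ell$. In the block version, $q=p$ and $h\ge0$.
\end{lem}

\begin{proof}
\emph{Block version.} Take $q=p$ and the projection protocol for $n=p$. Explicitly, $h_j(c,a)=p_c/p(A)$ if $j$ and $c$ lie in the same block $A$ of $a$, and $h_j(c,a)=0$ otherwise. This is the \texttt{EXP4} estimator \cite{auer} with blocks as actions. Let $A_{ja}$ be the block of $a$ containing $j$. Since $m_w(\cdot,a)$ is constant on blocks of $a$,
\[
u_j:=p_jQ(h_j,p,w)=\sum_{a:\,(j,a)\text{ possible}}m_w(j,a)\frac{p_j}{p(A_{ja})}\le1.
\]
By H\"older's inequality and \eqref{eq:trace}, $\sum_jp_j^\beta u_j\le\sum_jp_j^\beta u_j^{1-\beta}\le D^{1-\beta}$.

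\emph{General version.} The attainable pairs $(w,\bar\ell)$ form a compact convex set. The left side of \eqref{eq:round} is continuous, affine in $(w,\bar\ell)$, and convex in $(q,h)$. By Sion's theorem, it suffices to fix $(w,\bar\ell)$ and find $(q,h)$ making it at most $216\,\eta\,d^{1-\beta}/\beta$, which is less than $\eta S$.

Let $i$ minimize $\bar\ell$. Set $\Delta=(\bar\ell-\bar\ell(i)\one)/\eta\in V$ and $\theta=576\,d^{1-\beta}$. For $l=0,1,\dots$, let $\mu^l=\one+\Delta/(2^l\theta)$. Choose $n^l$ feasible for $\cost(w,\mu^l)$ with $\ip{n^l}{\mu^l}\le2d$. Then $n^l([k])\le2d$ and $\ip{n^l}\Delta\le2d\,2^l\theta$. Define
\[
q=\frac p2+\sum_{l\ge0}\frac{2^{-l(1+\beta)}}{16d}\,n^l+\omega e_i,
\]
with $\omega$ chosen to make the total mass one. The middle term has mass at most $1/4$, so $\omega\ge1/4$. Since $\Delta_i=0$ and $1-2^{-\beta}\ge\beta/2$,
\begin{equation}\label{eq:explore}
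\ip{q-p}\Delta\le-\tfrac12\ip p\Delta+\frac\theta8\sum_{l\ge0}2^{-l\beta}
\le-\tfrac12\ip p\Delta+\frac\theta{4\beta}.
\end{equation}

Let $h_j$ attain $\sigma_{ij}(q,w)$ for each $j$. This protocol is valid. Fix $j$ and take the least $l\ge0$ with $\Delta_j\le2^l\theta$. Then $2^l\le1+2\Delta_j/\theta$ and $\mu^l_i+\mu^l_j\le3$. Feasibility of $n^l$ and \eqref{eq:chosen} give, respectively,
\[
\sigma_{ij}(q,w)\le144\,d\,2^{l(1+\beta)}
\quad\text{and}\quad
\sigma_{ij}(q,w)\le2/p_j+4\le6/p_j.
\]
Take the geometric mean of these bounds with weights $1-\beta$ and $\beta$:
\[
p_j^\beta\,\sigma_{ij}(q,w)\le144\,d^{1-\beta}\,2^{l(1-\beta^2)}\le\frac\theta4\,2^l\le\frac\theta4+\frac{\Delta_j}2.
\]
Average over $j\sim p$ and add \eqref{eq:explore}. The terms in $\ip p\Delta$ cancel. The left side of \eqref{eq:round}, divided by $\eta$, is therefore at most $\theta/(4\beta)+\theta/4\le3\theta/(8\beta)=216\,d^{1-\beta}/\beta$.
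\end{proof}

In the general version the inequality is strict, so $(q,h)$ can be selected measurably from a countable dense set. Let
\[
\kappa=\min\Big\{d,\ \min_{(c,a)\text{ possible}}\ \max_{w\in\cW}m_w(c,a)\Big\}\in(0,1].
\]
If $\cW=\cP(\cN)$, then $\kappa\ge1/4$ by \eqref{eq:block}. The algorithm takes a nominal horizon $H>0$ and uses $\eta=\sqrt{K/H}/S$. The block version sets $\gamma=\lambda=0$. The general version sets $\gamma=\sqrt{\kappa/H}$ (capped at $1/2$) and $\lambda=4\sqrt{2Sk/(\kappa\gamma)}$. Let $\Br$ be the Bregman divergence of $\Psi(x)=\sum_j\phi(x_j)$, where
\[
\phi(x)=-\frac{4x^{1-\beta}}{\eta\beta(1-\beta)}-\lambda\ln x.
\]
A Tsallis exponent near one was used for feedback graphs in \cite{zl,graphs}. Adding a logarithmic barrier to control signed estimates is an idea from \cite{bcl}.

\begin{algorithm}[ht]
\caption{\MB$(H)$}
\begin{algorithmic}
\STATE Initialize $p=\one/k$
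\FOR{each round}
\STATE Obtain $(q,h)$ from Lemma~\ref{lem:round} and set $\tilde q=(1-\gamma)q+\gamma\one/k$
\STATE Recommend $c\sim\tilde q$; observe $a$ and $\ell(c)$
\STATE Set $\hat\ell_j=h_j(c,a)\ell(c)/\tilde q_c$ for all $j$
\STATE Update $p$ to $p'=\arg\min_{x\in\cP([k])}\ip x{\hat\ell}+\Br(x,p)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The update keeps $p$ positive. It is well defined even if the model is false.

\begin{thm}[regret within the model]\label{thm:base}
If the environment obeys $\cW$, then \MB$(T)$ has regret at most $41\sqrt{KT}$ against every arm. The general version requires $T\ge(k/\kappa)^7$. The block version has no condition on $T$.
\end{thm}

\begin{proof}
Sum Lemma~\ref{lem:omd} of Appendix~\ref{app:base} over the rounds, with $H=T$.
\end{proof}

\subsection{Guarded hierarchical bandits}

A false model can bias \MB, so we put another bandit above it. The top level chooses among \emph{options}: \MB{} (option $0$), the advisers, and the arms. Given $B\ge\sqrt{MT}$, each option has a budget $b_i$ and a scale $s_i$:
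\[
\begin{array}{l|ccc}
&\text{option }0&\text{adviser}&\text{arm}\\\hline
b_i&B+KT/B&B&B+kT/B\\
s_i&\sqrt T\max\{1,240\sqrt K\}&\sqrt T&\sqrt T
\end{array}
\]
Regret never exceeds $T$, so we assume $B\le T$ and discard any option with $b_i>T$. For a vector $L$ indexed by the remaining options, define
\begin{equation}\label{eq:phi}
\Phi(L)=\max_{z<\min_iL_i}\Big\{z-\sum_i\frac{s_i^2}{L_i-z}\Big\},\qquad
x_i(L)=\frac{s_i^2}{(L_i-z^*)^2},
\end{equation}
where $z^*$ is the unique maximizer. The first-order condition says that $x(L)$ is a distribution. It is a weighted form of the \texttt{INF} rule \cite{inf}. Put $\zeta=1/(2\sqrt T)$. If option $0$ was discarded, put $\zeta=0$ and omit the steps concerning \MB.

\begin{algorithm}[ht]
\caption{\GB$(\cW,B)$}
\begin{algorithmic}
\STATE Set $L=b$ and $\rho=\max\{\zeta,\min\{1,B^2/(KT)\}\}$; start \MB$(\rho T)$
\FOR{$t=1$ {\bfseries to} $T$}
\WHILE{$\rho>\zeta$ and $x_0(L)<2\rho$}
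\STATE Subtract the \emph{bonus} $82\sqrt{KT/\rho}$ from $L_0$
\STATE Set $\rho\leftarrow\max\{\zeta,\rho/4\}$; restart \MB$(\rho T)$
\ENDWHILE
\STATE Draw option $i$ from $\tilde x=(1-\zeta)x(L)+\zeta e_0$
\STATE Draw $c_t$ from that option's distribution; observe $a_t$ and $\ell_t(c_t)$
\STATE If $i=0$, let \MB{} update with probability $\rho/\tilde x_0$
\STATE Set $L\leftarrow L+b/T+e_i\,\ell_t(c_t)/\tilde x_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

When the inner loop ends, either $\rho=\zeta$ or $x_0\ge2\rho$. In both cases $\tilde x_0\ge\rho$, so \MB{} updates with probability exactly $\rho$. On other rounds its state is unchanged.

\begin{thm}[regret against advisers and arms]\label{thm:main}
For every model $\cW$, any $M$ advisers and every $B\ge\sqrt{MT}$, \GB{} has all of the following guarantees.
\begin{enumerate}
\item[(a)] In every environment, its regret against each adviser is $O(B)$.
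\item[(b)] In every environment, its regret against each arm is $O(B+kT/B)$.
\item[(c)] In every environment obeying $\cW$, its regret against each arm is $O(B+KT/B)$.
\end{enumerate}
In the general version, $K=O(d\log^2(ek/d))$ and (c) requires $T\ge4(k/\kappa)^{14}$. In the block version, $K=O(D\log(ek/D))$ and there is no condition on $T$.
\end{thm}

\begin{proof}
A claim that corresponds to a discarded option is trivial. Let $G$ be the total bonus. Lemma~\ref{lem:top} of Appendix~\ref{app:top} bounds the regret against option $i$ by $2b_i+O(B)-\one[i=0]\,\E G$. This proves (a) and (b).

For (c), fix an arm $j$ and take $u$ as in Lemma~\ref{lem:omd} for the current copy of \MB. That lemma applies because $H=\rho T\ge\sqrt T/2$. With $t'$ rounds left to play, set
\[
Z=\Br(u,p)/\rho+3t'\sqrt{K/(\rho T)}\ \ge\ 0.
\]
An update occurs with probability $\rho$, independently of the patient, and given an update $c_t\sim\tilde q_t$. By Lemma~\ref{lem:omd}, playing round $t$ lowers $Z$ in conditional expectation by at least $\ip{\tilde q_t-e_j}{\bar\ell_t}$, where $\bar\ell_t$ is the conditional mean of $\ell_t$.

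A fresh copy has $Z\le41\sqrt{KT/\rho}$. At the start this is at most $41\max\{\sqrt{KT},KT/B\}\le41b_0$. A restart divides $\rho$ by at most four, so it raises $Z$ by at most the bonus just paid. Hence
\[
\E\sum_t\ip{\tilde q_t-e_j}{\bar\ell_t}\le41b_0+\E G.
\]
Add the regret against option $0$. The bonuses cancel, leaving $43b_0+O(B)$.
\end{proof}

To compare with Theorem~1 of \cite{drb}, let the advisers be the \texttt{Actual} and \texttt{Comply} learners.
\begin{itemize}
\item With $B=\sqrt{kT}$, all regrets are $O(\sqrt{kT})$, with no assumption and no logarithm.
\item With $B=\sqrt{2T}$, the regret against the advisers is $O(\sqrt T)$ with an absolute constant. The resulting increase in (b) is unavoidable for general advisers, since regret $B$ against one fixed arm forces $\Omega(\min\{T,kT/B\})$ against another \cite{pareto}.
\item With $B=\sqrt{(K+2)T}$, the regret within the model is $O(\sqrt{(K+2)T})$ against arms and advisers alike. In Example~\ref{eg:dose} this is $O(\sqrt{rT\log(ek/r)})$ for every $T$. If the model is false, regret still grows only as $\sqrt T$.
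\end{itemize}

\section{Lower Bounds}\label{sec:lower}

The lower bounds use only i.i.d.\ patients. Advisers that learn from the observed history can be counted as part of the learner, so we omit them. Given a learner and a horizon $T$, let $R_{\rm in}$ be its worst-case regret against the best arm over i.i.d.\ environments obeying $\cW$. Let $R_{\rm all}\ge R_{\rm in}$ be the worst case over all i.i.d.\ environments.

\paragraph{A family of populations.}
Fix $w\in\cW$ with support $\cN$; such a $w$ exists by convexity. Write $m=m_w$. For $F=(F_a)_a$ with $F_a\in V_a$, choose coefficients $\theta_a(\nu)$, linearly in $F$, such that $F_a=\sum_\nu w(\nu)\theta_a(\nu)\one_{\nu^{-1}(a)}$. If $F$ is small enough, we may draw $\nu\sim w$ and then draw each $y(a)$ as a Bernoulli variable with mean $1/2+\theta_a(\nu)$. Recommending $c$ then gives
\begin{equation}\label{eq:law}
\Pr(\text{treatment }a)=m(c,a),\qquad
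\Pr(\text{treatment }a,\text{ loss }1)=\tfrac12m(c,a)+F_a(c).
\end{equation}
The mean loss vector is $\one/2+\sum_aF_a$.

Consider two environments whose observations have the form \eqref{eq:law}, with small $F$ and $F'$. Let $N_c$ be the expected number of recommendations of $c$ under $F$. For $x'\in[1/4,3/4]$, the Bernoulli divergence satisfies $\mathrm{kl}(x,x')\le6(x-x')^2$. By the chain rule, the laws of the two histories satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}\le6\sum_{(c,a)\text{ possible}}N_c\,\frac{(F_a(c)-F'_a(c))^2}{m(c,a)}.
\end{equation}
If this is at most $1/8$, Pinsker's inequality bounds their total variation distance by $1/4$.

\begin{thm}[the dimension is necessary]\label{thm:lower}
For every model there is a $T_0$ such that, for all $T\ge T_0$, every learner has $R_{\rm in}\ge\sqrt{dT}/112$.
\end{thm}

\begin{proof}
Choose $w$ and $\mu$ with $\cost(w,\mu)\ge d/2$. Replace $w$ by its average with an element of $\cW$ whose support is $\cN$. Each $\sigma_{ij}$ falls by a factor of at most two, so now $\cost(w,\mu)\ge d/4$. Write $\mu=\sum_aU_a$ with $U_a\in V_a$. Let $\epsilon=\sqrt{d/T}/28$ and run the learner on $F=\epsilon U$. Its regret is $\epsilon(\ip N\mu-T)$, so we may assume $\ip N\mu\le2T$.

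Put $n=N+T\one/\|\mu\|_1$, so that $\ip n\mu\le3T$. The allocation $dn/(16T)$ costs less than $d/4$ and is therefore infeasible. So for some $i,j$,
\[
\sigma:=\sigma_{ij}(n,w)>\frac d{16T}(\mu_i+\mu_j)^2.
\]
Let $g$ attain $\sigma$, and set $f_a(c)=m(c,a)g(c,a)/n_c$ and $f=\sum_af_a$. The constraints on $g$ are $g(\cdot,a)\in e_j-e_i+V_a^\perp$. Values at impossible pairs affect neither these constraints nor $Q$. First-order optimality thus gives $f_a\in V_a$. Consequently
\[
f(j)-f(i)=\sum_{c,a}g(c,a)f_a(c)=\sigma
=\sum_{(c,a)\text{ possible}}\frac{n_cf_a(c)^2}{m(c,a)}.
\]
Let $\alpha=\epsilon(\mu_i+\mu_j)/\sigma$ and $F_a^\pm=\epsilon U_a\pm\alpha f_a$. We have $\alpha^2\sigma\le16\epsilon^2T/d=1/49$. It follows that $|\alpha f_a(c)|\le n_c^{-1/2}\le\sqrt{\|\mu\|_1/T}$. So $F^\pm$ are small for large $T$, uniformly over learners. By \eqref{eq:kl}, the history under each is within total variation $1/4$ of the history under $F$.

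For any arm $c$, compare it with $j$ under $F^-$ and with $i$ under $F^+$. Its gaps in the two environments sum to at least
\[
2\epsilon\mu_c-\epsilon(\mu_i+\mu_j)+\alpha\big(f(j)-f(i)\big)=2\epsilon\mu_c\ge2\epsilon.
\]
Let $X$ be the fraction of rounds spent on arms whose gap under $F^+$ is at least $\epsilon$. All other arms have gap at least $\epsilon$ under $F^-$. The two regrets therefore sum to at least $\epsilon T(\E^+X+1-\E^-X)\ge\epsilon T/2$. One of them is at least $\epsilon T/4=\sqrt{dT}/112$.
\end{proof}

Theorems~\ref{thm:base} and~\ref{thm:lower} determine the long-horizon minimax regret of every model within a factor $O(\log(ek/d))$.

Some logarithmic factor is needed. Let arms be bit strings of length $J=\log_2k$, and let behavior $s\in[J]$ send $c$ to a treatment labeled $(s,c_s)$. Then $d\le D=2$. Presenting each behavior for $T/J$ rounds embeds $J$ independent two-armed bandits, which forces regret $\Omega(\sqrt{T\log k})$.

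In Examples~\ref{eg:dose} and~\ref{eg:nodef} we have $V=\mathbb R^k$, so \eqref{eq:law} produces every Bernoulli bandit with means near $1/2$. By the standard lower bound \cite{auer}, a learner that ignores $a_t$ has regret $\Omega(\sqrt{kT})$ for large $T$, even if it knows the model. The gain in these examples is thus due to observing compliance.

The next result is the analogue, for compliance models, of the product bounds in \cite{pareto,liu}. The additional point is that the alternative population must still have losses determined by the treatment taken.

\begin{thm}[the price of robustness]\label{thm:price}
Suppose every recommendation has at least two possible treatments, as in both examples. Then there is a $T_0$ such that, for all $T\ge T_0$, every learner has $R_{\rm in}R_{\rm all}\ge kT/1600$.
\end{thm}

\begin{proof}
Take $w$ with support $\cN$, so that $m(c,a)<1$ for all pairs. We first show that, outside the model, \eqref{eq:law} can be realized for every small $F'$ that vanishes on impossible pairs. Draw the $y(a)$ as independent fair bits. Put $\chi_a=2y(a)-1$ and $z_{ca}=2F'_a(c)/(1-m(c,a))$. Given $y$, draw the values $\nu(c)$ independently, with
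\[
\Pr(\nu(c)=a\mid y)=m(c,a)+z_{ca}\chi_a-m(c,a)\sum_{a'}z_{ca'}\chi_{a'}.
\]
These numbers sum to one over $a$, and they are nonnegative for small $F'$. Each has mean $m(c,a)$. Its product with $y(a)$ has mean $m(c,a)/2+z_{ca}(1-m(c,a))/2$, as \eqref{eq:law} requires.

Write $R=R_{\rm in}$. If $R^2\ge k^2T/3200$, the claim follows from $R_{\rm all}\ge R$ and $k\ge2$. Otherwise put $\epsilon=k/(400R)$. By Theorem~\ref{thm:lower}, $\epsilon\to0$ uniformly over learners. A nonconstant $\nu\in\cN$ has a nonempty set $A=\nu^{-1}(a_0)$ of size at most $k/2$. Let $F_{a_0}=-\epsilon\one_A$ and let the other $F_a$ vanish. This environment obeys $\cW$, and arms outside $A$ have gap $\epsilon$. So some $j\notin A$ has
\[
N_j\le 2R/(k\epsilon)=800R^2/k^2\le T/4.
\]
Let $F'_a(c)=F_a(c)-2\epsilon\,m(j,a)\one[c=j]$. By \eqref{eq:kl}, $\mathrm{KL}\le24N_j\epsilon^2\le48R\epsilon/k<1/8$. Under $F'$, arm $j$ is therefore recommended at most $T/2$ times in expectation, while every other arm has gap at least $\epsilon$. Hence $R_{\rm all}\ge\epsilon T/2=kT/(800R)$.
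\end{proof}

For $\sqrt{(M+K)T}\le B\le\sqrt{kT}$, Theorem~\ref{thm:main} gives $R_{\rm in}=O(B)$ and $R_{\rm all}=O(kT/B)$. It matches Theorem~\ref{thm:price} up to an absolute constant throughout this range.

\section{Conclusions}

Observing compliance replaces the number of arms by the compliance dimension in the minimax regret, whatever the confounding. \GB{} obtains this gain while competing with \texttt{Actual} and \texttt{Comply}, and it pays the optimal price for guarding against a false model.

The results have limits. The bounds for a general model differ by a factor $\log(ek/d)$, and we have shown only that its square root is sometimes needed. The lower bounds hold beyond a model-dependent horizon. The block version is explicit and works at every horizon, but the general version needs a polynomially long horizon and solves a convex program that may be large.

{\footnotesize
\begin{thebibliography}{99}
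\bibitem{corral} A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. \emph{COLT}, 2017.
\bibitem{inf} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Computing}, 2002.
\bibitem{bilodeau} B. Bilodeau, L. Wang and D. Roy. Adaptively exploiting $d$-separators with causal bandits. \emph{NeurIPS}, 2022.
\bibitem{bcl} S. Bubeck, M. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. \emph{ALT}, 2018.
\bibitem{brace} N. Della Penna. What do we care about in bandits with noncompliance? arXiv:2603.09532, 2026.
\bibitem{drb} N. Della Penna, M. Reid and D. Balduzzi. Compliance-aware bandits. arXiv:1602.02852, 2016.
\bibitem{eldowa} K. Eldowa, N. Cesa-Bianchi, A. M. Metelli and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.
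\bibitem{graphs} K. Eldowa, E. Esposito, T. Cesari and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. \emph{NeurIPS}, 2023.
\bibitem{hedged} D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020.
\bibitem{dec} D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem{graves} T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.}, 1997.
\bibitem{hp} J. Heckman and R. Pinto. Unordered monotonicity. \emph{Econometrica}, 2018.
\bibitem{kallus} N. Kallus. Instrument-armed bandits. \emph{ALT}, 2018.
\bibitem{pareto} T. Lattimore. The Pareto regret frontier for bandits. \emph{NIPS}, 2015.
\bibitem{exo} T. Lattimore and C. Szepesv\'ari. Exploration by optimisation in partial monitoring. \emph{COLT}, 2020.
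\bibitem{liu} Z. Liu, I. Attias and D. Roy. Causal bandits: the Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. \emph{ICML}, 2024.
\bibitem{marinov} T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}, 2021.
\bibitem{stirn} A. Stirn and T. Jebara. Thompson sampling for noncompliant bandits. arXiv:1812.00856, 2018.
\bibitem{wagenmaker} A. Wagenmaker, J. Katz-Samuels and K. Jamieson. Experimental design for regret minimization in linear bandits. \emph{AISTATS}, 2021.
\bibitem{zl} J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. \emph{NeurIPS}, 2019.
\end{thebibliography}
}

\appendix
\section{No-regret for \MB}\label{app:base}

\begin{lem}\label{lem:omd}
In the general version assume $H\ge(k/\kappa)^7$. Fix an arm $j$ and let $u=(1-\gamma)e_j+\gamma\one/k$. Then $\Br(u,\one/k)\le38\sqrt{KH}$. Moreover, from any state $p$, one round with a patient law obeying $\cW$ satisfies
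\[
\ip{\tilde q-e_j}{\bar\ell}\le\Br(u,p)-\E\,\Br(u,p')+3\sqrt{K/H}.
\]
\end{lem}

\begin{proof}
\emph{Initial value.} In the general version $H\ge128$, so the cap on $\gamma$ is inactive. The gradient of $\Psi$ at $\one/k$ is a multiple of $\one$. Therefore
\[
\Br(u,\one/k)=\Psi(u)-\Psi(\one/k)\le\frac{8k^\beta}{\eta\beta}+\lambda k\ln\frac1\gamma,
\]
where the last term is absent in the block version. The first term equals $8\sqrt{KH}$. For the second, use $\ln x\le(14/e)x^{1/14}$, $S\le K$ and $\kappa\le1$:
\[
\lambda k\ln\frac1\gamma\le30\sqrt K\,k^{3/2}\kappa^{-1/2}(H/\kappa)^{2/7}
\le30\sqrt K\,(k/\kappa)^{3/2}H^{2/7}\le30\sqrt{KH}.
\]

\emph{Range of the estimates.} We claim that $p_i\hat\ell_i\ge-\lambda/4$ for all $i$. In the block version $\hat\ell\ge0$. In the general version, take a possible pair $(c,a)$. Apply \eqref{eq:round} with zero losses and a $w$ for which $m_w(c,a)\ge\kappa$. This gives $p_i^{1+\beta}h_i(c,a)^2\le Sq_c/\kappa$. Since $\tilde q_c\ge q_c/2$ and $\tilde q_c\ge\gamma/k$,
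\[
p_i^2\hat\ell_i^2\le\frac{Sq_c}{\kappa\tilde q_c^2}\le\frac{2Sk}{\kappa\gamma}=(\lambda/4)^2.
\]

\emph{Stability.} We have $\phi''(x)=4x^{-1-\beta}/\eta+\lambda x^{-2}$, so $\phi''\ge\phi''(p_i)/4$ on $(0,2p_i]$. Consider the concave function
\[
x\mapsto\hat\ell_i(p_i-x)-\big[\phi(x)-\phi(p_i)-\phi'(p_i)(x-p_i)\big].
\]
Its derivative at $2p_i$ is at most $-\hat\ell_i-p_i\phi''(p_i)/4$, which is nonpositive by the claim. Its supremum may therefore be taken over $(0,2p_i]$. There the bracket is at least $\phi''(p_i)(x-p_i)^2/8$. So the supremum is at most $2\hat\ell_i^2/\phi''(p_i)\le\eta p_i^{1+\beta}\hat\ell_i^2/2$. Optimality of $p'$ and the three-point identity now give
\begin{align*}
\ip{p-u}{\hat\ell}&\le\Br(u,p)-\Br(u,p')+\ip{p-p'}{\hat\ell}-\Br(p',p)\\
&\le\Br(u,p)-\Br(u,p')+\frac\eta2\sum_ip_i^{1+\beta}\hat\ell_i^2.
\end{align*}

\emph{Expectation.} Validity gives $\E\ip{p-u}{\hat\ell}=\ip{p-u}{\bar\ell}$. Also $\E\hat\ell_i^2\le Q(h_i,\tilde q,w)\le2Q(h_i,q,w)$. Adding \eqref{eq:round} yields
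\[
\ip{q-u}{\bar\ell}\le\Br(u,p)-\E\,\Br(u,p')+\eta S.
\]
Replacing $q$ by $\tilde q$ and $u$ by $e_j$ on the left costs at most $2\gamma$. Finally, $\eta S=\sqrt{K/H}$. We also have $\gamma\le\sqrt{K/H}$, since $\kappa\le d\le K$ in the general version.
\end{proof}

\section{No-regret for the top level of \GB}\label{app:top}

\begin{lem}\label{lem:top}
Let $v_{t,i}\in[0,1]$ be the conditional mean loss of option $i$'s distribution on round $t$, and let $G$ be the total bonus. In every environment, every retained option $i$ satisfies
\[
\E\sum_t\big(\ell_t(c_t)-v_{t,i}\big)\le2b_i+O(B)-\one[i=0]\,\E G.
\]
\end{lem}

\begin{proof}
Let $\Sigma=\sum_is_i^2/b_i$. Since $B^2\ge MT$, the advisers contribute at most $B$ to $\Sigma$. The arms contribute at most $B$, and option $0$ at most $240^2B$. So $\Sigma=O(B)$. We track $\Phi(L)$. Taking $z=0$ in \eqref{eq:phi} shows that it starts at no less than $-\Sigma$. Whenever $L$ changes, we bound the new value from below by keeping the old maximizer $z^*$. Write $r_i=L_i-z^*=s_i/\sqrt{x_i}$.

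\emph{Bonuses.} When the bonus $\delta=82\sqrt{KT/\rho}$ is paid, $x_0<2\rho$. Hence $r_0>240\sqrt{KT/(2\rho)}\ge2\delta$. So $z^*$ remains admissible, and $\Phi$ falls by at most
\[
\frac{s_0^2\,\delta}{r_0(r_0-\delta)}\le2x_0\delta\le328\sqrt{KT\rho}.
\]
The values of $\rho$ at which bonuses are paid decrease by factors of four, and the first is at most $B^2/(KT)$. The total fall is at most $656B$.

\emph{Loss updates.} Let $g\ge0$ be the vector added to $L$ at the end of round $t$. Then
\[
\Phi(L+g)-\Phi(L)\ge\sum_is_i^2\Big(\frac1{r_i}-\frac1{r_i+g_i}\Big)
\ge\sum_i\Big(x_ig_i-\frac{x_i^{3/2}g_i^2}{s_i}\Big).
\]
Given the past, $\E g_i=v_{t,i}+b_i/T$. Since $b_i\le T$ and $\tilde x_i\ge x_i/2$, also $\E g_i^2\le1/\tilde x_i+3\le5/x_i$. The conditional expected increase of $\Phi$ is thus at least
\[
\ip x{v_t}+\sum_i\Big(\frac{x_ib_i}T-\frac{5\sqrt{x_i}}{s_i}\Big)
\ge\ip x{v_t}-\sum_i\frac{25\,T}{4s_i^2b_i}
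\ge\ip x{v_t}-\frac{25\,\Sigma}{4T}.
\]
The first step minimizes a quadratic in $\sqrt{x_i}$, and the second uses $s_i^2\ge T$.

\emph{Summing.} The learner's conditional mean loss is $\ip{\tilde x}{v_t}\le\ip x{v_t}+\zeta$, and $\zeta T\le B$. So the final value of $L$ satisfies $\E\sum_t\ell_t(c_t)\le\E\,\Phi(L)+O(B)$. By \eqref{eq:phi}, $\Phi(L)\le L_i$. The lemma follows because
\[
\E L_i=2b_i+\E\sum_tv_{t,i}-\one[i=0]\,\E G.\qedhere
\]
\end{proof}

\end{document}
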